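# The Cluster Problem in Multiobjective Mixed Integer Convex Optimization: A Harmonic Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-bound methods such as `MOMIX` cover the efficient set of a problem with $m$ objectives by boxes of width below $\delta$. We study their effort as $\delta\to0$. Let $d=m-1$, and let $s$ be the number of continuous variables minus the number of active constraints at a regular efficient point. Any method that discards only what is dominated by the feasible points it has computed needs $\Omega(\delta^{-\gamma})$ boxes and points in total, even with exact lower bounds. Here $\gamma=2sd/(s+d)$ is the harmonic mean of $s$ and $d$.

For upper bounds we assume that weighted sums grow quadratically, that nearly efficient points lie close to $s$-dimensional manifolds, and that the largest box is selected first. Then `MOMIX` needs $O(\delta^{-(s+d)/2})$ nodes, and for $m=2$ this arithmetic mean can occur. Under a Lipschitz stability condition, a suitable order of the local upper bounds reduces the number of nodes to $O(\delta^{-\gamma})$. It also improves the accuracy of the computed front near regular points from $O(\delta)$ to $O(\delta^{2s/(s+d)})$. With Lipschitz gradients and Slater's condition in place of stability, a modified test needs only $O(\delta^{-\gamma})$ nonlinear subproblems. A second test, which also uses convex combinations of upper bounds, needs $O(\delta^{-d})$.

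**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Branch-and-Bound, Cluster Problem

**Mathematics subject classifications (MSC 2010):** 90C11, 90C26, 90C29

## 1 Introduction

We consider problems of the form

$$
\min\ (f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0,\quad x\in B=[l,u]\subset\mathbb R^n,\quad x_i\in\mathbb Z\ \ \forall i\in I,\tag{MOMIC}
$$

where $m\ge2$ and all components of $f$ and $g$ are convex and continuously differentiable. The algorithm `MOMIX` of De Santis, Eichfelder, Niebling and Rocktäschel [1] covers the efficient set of (MOMIC) by boxes of width less than $\delta$. It discards a box by comparing a lower bound for its image with the images of finitely many feasible points. Once the integer variables are fixed, this lower bound is in effect exact. It is natural to ask whether the number of boxes then has the order $\delta^{-(m-1)}$ that is needed to cover the efficient set.

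For one objective, the accumulation of boxes around a minimizer is known as the *cluster problem*. It was analyzed by Du and Kearfott [3], Neumaier [12], Wechsung, Schaber and Barton [19], and Kannan and Barton [10]. There the cause is the error of the lower bounds, and bounds of second order keep the cluster bounded at a nondegenerate minimizer.

For several objectives, additional discarding tests have been proposed in [8, 9]. Convergence of branch-and-bound methods is studied in [4, 5, 13], and quality measures for their output are compared in [18]. For `MOMIX`, [1, Theorem 3.13] guarantees accuracy $O(\delta)$ in the criterion space, and its authors observe that this estimate is rough in practice. We are not aware of earlier work that determines the order of the multiobjective cluster.

We show that with several objectives the *upper* bounds create a cluster of their own. Let $d=m-1$, and suppose that $s$ continuous degrees of freedom remain after the active constraints are taken into account. A list of $K$ points approximates the front by a staircase with steps of depth at least about $h=K^{-1/d}$. A tube of radius about $\sqrt h$ around the efficient set therefore cannot be discarded, and covering it takes about $\delta^{-s}h^{(s-d)/2}$ boxes. This number equals $K$ when

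$$
K=\delta^{-\gamma},\qquad \gamma=\frac{2sd}{s+d}.
$$

The exponent $\gamma$ exceeds $d$ whenever $s>d$, but it stays below $2d$ however many variables there are.

We prove that this balance gives a lower bound whenever the problem has a regular efficient point. Our main result is that `MOMIX` reaches the balance by itself, because the boxes in the cluster supply the upper bounds that shrink it. This requires Assumption 2.2 below, selection of the largest box first, and a suitable order for the loop over the local upper bounds, which [1] leaves open. With the order of a sorted list, the exponent can be the arithmetic mean of $s$ and $d$ instead.

Counting boxes through sets of nearly optimal points goes back to [3, 12, 19], and the order $h^{-d}$ for approximations of a front is classical [15]. The new part of the analysis is the feedback between the two counts, which is controlled in Lemma 3.7.

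Section 2 recalls the algorithm and states the assumptions. Section 3 contains the lower bound, the analysis of `MOMIX`, and two modified tests. In Section 4 we apply the results to two families of instances, and Section 5 concludes.

## 2 Definitions and Notations

Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)^T$, and $\Delta$ is the unit simplex in $\mathbb R^m$. The width of a box is its diameter. There are $\nu\ge1$ continuous variables, each with $l_i<u_i$, and $L$ is a common Lipschitz constant of the $f_j$ on $B$. The constants $c,C>0$, and those implicit in $O$, $\Omega$ and $\Theta$, may depend on the instance but not on $\delta$.

Let $F\neq\emptyset$ be the feasible set. A point $x\in F$ is *efficient*, and $f(x)$ is *nondominated*, if no $x'\in F$ has $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is *weakly efficient* if no $x'\in F$ has $f(x')<f(x)$. Fixing the integer variables splits $F$ into finitely many nonempty compact convex sets, which we call *slices*.

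For $q\in\mathbb R^m$ and a compact set $Y\subseteq F$ we use the scalarization [14]

$$
\min\ t\quad\text{s.t.}\quad f(x)\le q+te,\quad x\in Y.\tag{$\mathrm P_q(Y)$}
$$

The negative of its optimal value is the *height* $\eta_Y(q)=\max_{x\in Y}\min_j(q_j-f_j(x))$. It is nondecreasing in $q$ and satisfies $\eta_Y(q+te)=\eta_Y(q)+t$. For a slice $X$ the minimax theorem gives

$$
\eta_X(q)=\min_{\lambda\in\Delta}\big(\lambda^Tq-\varphi(\lambda)\big),\qquad\varphi(\lambda):=\min_{x\in X}\lambda^Tf(x).\tag{1}
$$

The *gap* of $x\in X$ is $G(x):=\eta_X(f(x))$. We have $0\le G(x)\le\eta_F(f(x))$, and the last quantity vanishes exactly at the weakly efficient points. We also put $\ell(q):=(q_1-q_m,\dots,q_d-q_m)$.

### 2.1 The algorithm

`MOMIX` keeps a list $\mathcal L_{PNS}$ of the mutually nondominated images found so far. To *offer* a feasible point means to update this list with its image. The algorithm also keeps the finite list $\mathcal L_{LUB}$ of *local upper bounds* [11], relative to a box $Z$ with $f(B)\subseteq\operatorname{int}Z$. A point $q\in\operatorname{int}Z$ satisfies $q<p$ for some $p\in\mathcal L_{LUB}$ if and only if no $z\in\mathcal L_{PNS}$ satisfies $z\le q$. Every new local upper bound lies below an old one [1, Remark 3.2].

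Each iteration selects a box from the working list, bisects it, and tests both halves. The tested boxes are the *nodes*. A half that is retained goes to the output list $\mathcal L_S$ if its width is below $\delta$, and to the working list otherwise. We allow both branching rules of [1]: a longest edge is cut, either among all edges or after the integer variables have been fixed.

A box $\tilde B$ is *fixed* if all its integer variables are. It is discarded if $\tilde B\cap F=\emptyset$. Otherwise it is tested as follows [1, Algorithm 2].

- **(S1)** Minimize each $f_j$ over $\tilde B\cap F$ and offer the $m$ minimizers. The minimal values form the ideal point $f^{id}$.
- **(S2)** Scan a copy of $\mathcal L_{LUB}$. Skip $p$ if it lies outside the current outer approximation of $f(\tilde B\cap F)+\mathbb R^m_+$, which is initially $f^{id}+\mathbb R^m_+$. Otherwise solve $\mathrm P_p(\tilde B\cap F)$ and offer the solution. If the optimal value is at most $0$, retain $\tilde B$ and stop. If it is positive, refine the approximation and continue. Discard $\tilde B$ if the scan reaches its end.

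For the other boxes we need only two facts. Their test solves $O(1+|\mathcal L_{LUB}|)$ subproblems, each giving at most one feasible point. And, like (S2), it discards $\tilde B$ only if no local upper bound lies in $f(\tilde B\cap F)+\mathbb R^m_+$. The final filtering of $\mathcal L_S$ uses the same criterion. Hence our results cover both `MOMIX` and its light version. All subproblems are assumed to be solved exactly.

At any time, the *depth* of $q\in\mathbb R^m$ is

$$
D(q):=\max_{p\in\mathcal L_{LUB}}\min_j\,(p_j-q_j),
$$

and $x\in F$ is *alive* if $D(f(x))\ge0$. The definitions give the following facts.

- **(D1)** $D$ does not increase during the run. If $q\le q'-\tau e$, then $D(q)\ge D(q')+\tau$.
- **(D2)** If $z$ is the image of an offered point, no local upper bound satisfies $z<p$. Hence $D(q)\le\|z-q\|_\infty$ for all $q$.
- **(D3)** A box is not discarded if it contains a point that is alive at the time of its scan or later.

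### 2.2 Assumptions

In the next definition, gradients refer to the continuous variables, and the bounds on these variables count among the constraints $g_i$.

**Definition 2.1** *Let $\bar x\in F$ have the active set $J$. We call $\bar x$ a regular point of dimension $s=\nu-|J|$ if*

1. *no other $x\in F$ satisfies $f(x)\le f(\bar x)$;*
2. *$f$ and $g_J$ are twice continuously differentiable near $\bar x$;*
3. *$\sum_j\bar\lambda_j\nabla f_j(\bar x)+\sum_{i\in J}\bar\xi_i\nabla g_i(\bar x)=0$ for some $\bar\lambda\in\Delta$ with $\bar\lambda>0$ and some $\bar\xi>0$, and up to scaling this is the only linear relation among these gradients.*

Condition 3 implies $s\ge d$. One regular point is all that the lower bound needs. The upper bounds use parts of the following assumption.

**Assumption 2.2**

- **(A1)** *There is $\mu>0$ such that, for every slice $X$ and every $\lambda\in\Delta$, some $x(\lambda)\in X$ satisfies $\lambda^Tf(x)\ge\varphi(\lambda)+\mu\|x-x(\lambda)\|^2$ for all $x\in X$.*
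- **(A2)** *For an integer $s\ge d$, there are a neighborhood $U$ of the weakly efficient set and a finite union $M$ of compact subsets of $C^1$ submanifolds of dimension at most $s$, such that $\operatorname{dist}(x,M)\le C\,G(x)$ on $F\cap U$.*
- **(A3)** *For every slice $X$, the solution $\pi(q)\in X$ of $\mathrm P_q(X)$ is Lipschitz continuous in $q\in f(X)$.*

Condition (A1) holds for strongly convex objectives, and also for linear objectives of full rank on a ball. It makes $\pi(q)$ unique, since $\pi(q)=x(\lambda)$ for any $\lambda$ that attains the minimum in (1). Adding the inequalities for two weights gives

$$
2\mu\|x(\lambda)-x(\lambda')\|^2\le(\lambda-\lambda')^T\big(f(x(\lambda'))-f(x(\lambda))\big),
$$

so $x(\cdot)$ is Lipschitz continuous.

Condition (A2) is no restriction for $s=\max\{\nu,d\}$, as one may take $M=F$. Smaller values of $s$ come from active constraints, see Section 4.2. By Robinson's theorem [16], (A3) holds for $C^2$ data if the problems $\mathrm P_q(X)$ satisfy the linear independence constraint qualification and the strong second-order sufficient condition.

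## 3 The Size of the Cluster

Throughout, $\gamma=2sd/(s+d)$.

### 3.1 A lower bound for dominance tests

We first describe the problem near a regular point.

**Lemma 3.1** *Let $\bar x$ be a regular point of dimension $s$ in the slice $X$. There are a cube $W\subset\mathbb R^d$ centered at $\ell(f(\bar x))$, constants $\kappa,\varepsilon,C_0>0$, and a coordinate projection $v:\mathbb R^n\to\mathbb R^{s-d}$ with the following property. For each $a\in W$ there are $x_a\in X$ and $\lambda_a\in\Delta$ with $\lambda_a\ge\kappa e$ such that*

*(a) $\ell(f(x_a))=a$, and $x_a$ minimizes $\lambda_a^Tf$ over $X$;*

*(b) $\max_j(z_j-f_j(x_a))\ge\kappa\|\ell(z)-a\|_\infty$ for all $z\in f(F)$;*

*(c) for every $b\in\mathbb R^{s-d}$ with $\|b\|\le\varepsilon$ there is $x\in X$ with $v(x)=v(x_a)+b$ and $f(x)=f(x_a)+\tau e$, where $0\le\tau\le C_0\|b\|^2$.*

*Proof.* Put $\bar a=\ell(f(\bar x))$ and $q_a=f(\bar x)+(a-\bar a,0)$. Let $(x_a,t_a)$ solve $\mathrm P_{q_a}(X)$. For $a=\bar a$ the only solution is $(\bar x,0)$, so by compactness $x_a\to\bar x$ as $a\to\bar a$.

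The vectors $(\nabla f_j,-1)$, $j=1,\dots,m$, and $(\nabla g_i,0)$, $i\in J$, are linearly independent at $\bar x$, because $\sum_j\bar\lambda_j\neq0$. For $a$ near $\bar a$, Lagrange multipliers $(\lambda_a,\xi_a)$ therefore exist, and they tend to $(\bar\lambda,\bar\xi)>0$. Thus $f(x_a)=q_a+t_ae$ and $g_J(x_a)=0$. By convexity we obtain (a).

For $z\in f(X)$ put $y=z-f(x_a)$. Then

$$
0\le\lambda_a^Ty\le\max_jy_j-\kappa\big(\max_jy_j-\min_jy_j\big),
$$

which gives (b). For images $z$ of the other slices, $\max_j(z_j-f_j(\bar x))$ has a positive lower bound by compactness and condition 1. So (b) holds for them too after shrinking $W$ and $\kappa$.

By condition 3, the gradients of $\ell\circ f$ and $g_J$ are linearly independent at $\bar x$. Choose $s-d$ continuous coordinates $v$ such that $\Psi=(\ell\circ f,g_J,v)$ is a local $C^2$ diffeomorphism in the continuous variables. For small $W$ and $\varepsilon$, the point $x=\Psi^{-1}(a,0,v(x_a)+b)$ belongs to $X$. Since $\ell(f(x))=a$, we have $f(x)=f(x_a)+\tau(b)e$. Here $\tau(0)=0$, and $\tau\ge0$ by (a). The second derivatives of $\tau$ are bounded uniformly in $a$, so Taylor's theorem gives (c). □

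By (b), every $x_a$ is efficient. Points with the same value of $\ell$ are comparable, so every nondominated point $q$ with $\ell(q)\in W$ is one of the $f(x_a)$.

**Theorem 3.2** *Suppose that (MOMIC) has a regular point of dimension $s$. Let $\mathcal N\subseteq f(F)$ consist of $K\ge1$ points, and let $N$ sets of diameter at most $\delta$ cover $\{x\in F\mid f(x)\notin\mathcal N+\mathbb R^m_+\}$. Then*

$$
N\ge c\,\delta^{-s}K^{-(s-d)/(2d)}\qquad\text{and}\qquad N+K\ge c\,\delta^{-\gamma}.
$$

*Proof.* Let $h=c_1K^{-1/d}$, where $(2c_1)^d=\operatorname{vol}(W)/2$. The set

$$
W'=\{a\in W\mid\|a-\ell(z)\|_\infty>h\text{ for all }z\in\mathcal N\}
$$

has at least half the volume of $W$. Choose $c_2>0$ with $C_0c_2^2\le\kappa$ and $c_2\sqrt{c_1}\le\varepsilon$. For $a\in W'$ and $\|b\|\le c_2\sqrt h$, the point $x$ of Lemma 3.1(c) satisfies

$$
\max_j(z_j-f_j(x))>\kappa h-\tau\ge0\qquad\text{for all }z\in\mathcal N.
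$$

Hence it has to be covered.

The set to be covered is $\sigma$-compact, so its image under the Lipschitz map $(\ell\circ f,v)$ is measurable in $\mathbb R^s$. By Fubini's theorem this image has volume at least $ch^{(s-d)/2}$. Each covering set accounts for a volume of $O(\delta^s)$, which proves the first inequality. It implies $(N+K)^{(s+d)/(2d)}\ge c\delta^{-s}$, which is the second. □

The theorem does not depend on the lower bounds, the branching rule, or the way in which $\mathcal N$ is found. By (D3) it applies to the output $\mathcal N=\mathcal L_{PNS}$, $N=|\mathcal L_S|$. Every output box costs a subproblem, and every subproblem gives at most one point. So `MOMIX` solves $\Omega(\delta^{-\gamma})$ subproblems under any selection rule.

### 3.2 Arbitrary order of the local upper bounds

**From now on, a box of largest width is always selected.** Let $r_k=2^{-k}$. *Phase $k$* consists of the iterations in which the selected box has width in $(r_{k+1},r_k]$. The phase is *complete* if $r_{k+1}\ge\delta$. Every phase that is followed by a further iteration is complete.

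Only finitely many boxes that are not fixed can occur, and they have width at least $1$. Choose $k_0\ge1$ such that $r_{k_0}$ is below the width of $B$ and of all halves of such boxes. Any fixed number of initial phases takes $O(1)$ nodes and subproblems.

For $k\ge k_0$, the boxes tested in phase $k$ are fixed and have width in $(r_k/4,r_k]$. The ratios of their continuous edges are bounded. Within a slice, two of them are nested or have disjoint relative interiors, and each bisection halves the volume. Comparing volumes gives:

- **(V)** A set of diameter $O(r_k)$ meets $O(1)$ of the boxes tested in phase $k$.

The number of nodes is at most $2$ plus twice the number of retained boxes, so it suffices to count the latter.

**Lemma 3.3** *Let phase $k\ge k_0$ be complete. Every point that is alive at its end lies in a box tested in this phase. From then on, $\eta_F(p)\le Lr_k$ for all $p\in\mathcal L_{LUB}$.*

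*Proof.* Follow a chain of boxes containing the point, starting at $B$. By (D3), none of them is discarded up to the end of the phase. The last one with width above $r_{k+1}$ is fixed, and bisecting a fixed box at most halves its width. So this box is selected in phase $k$, which proves the first claim.

Suppose that $\eta_F(p)>Lr_k$ at the end of the phase. Then some $x\in F$ has $f(x)+Lr_ke<p$, and $x$ is alive. In step (S1) for its box, a point with image $z\le f(x)+Lr_ke<p$ was offered. This contradicts (D2). Later local upper bounds lie below the present ones. □

In particular, points that are alive after phase $k$ satisfy $G(x)\le\eta_F(f(x))\le Lr_k$. By compactness, $U$ contains all $x\in F$ for which $\eta_F(f(x))$ is small enough. These points therefore lie in $U$ when $k$ is large.

**Lemma 3.4** *Let (A1) and (A2) hold and fix $C'>0$. For $r^2\le h\le r\le1$, the set $\{x\in F\cap U\mid G(x)\le C'h\}$ can be covered by $O(r^{-s}h^{(s-d)/2})$ balls of radius $r$. Under (A1) alone, $\{x\in F\mid G(x)\le C'r^2\}$ can be covered by $O(r^{-d})$ such balls.*

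*Proof.* By (1) and (A1), a point with $G(x)\le C'h$ is within $O(\sqrt h)$ of some $x(\lambda)$. As $x(\cdot)$ is Lipschitz continuous and $\Delta$ has dimension $d$, these points are covered by $O(h^{-d/2})$ balls of radius $O(\sqrt h)$. Taking $h=r^2$ gives the second claim.

By (A2), those in $U$ are also within $O(h)=O(r)$ of $M$. The set $M$ lies in finitely many Lipschitz graphs of dimension at most $s$. Its part in a ball of radius $O(\sqrt h)$ is thus covered by $O((\sqrt h/r)^s)$ balls of radius $r$, and so is the $O(r)$-neighborhood of this part. Multiplying the two counts gives the first claim. □

**Theorem 3.5** *Let (A1) and (A2) hold, and let the largest box be selected first. For every order in (S2), `MOMIX` tests $O(\delta^{-(s+d)/2})$ nodes.*

*Proof.* A box retained in phase $k+1$ contains a point that was alive at the end of phase $k$. By Lemma 3.3, Lemma 3.4 with $h=r=r_k$, and (V), there are $O(r_k^{-(s+d)/2})$ such boxes. Summing over all $k$ with $r_{k+1}\ge\delta$ gives the claim. □

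Section 4.1 shows that this exponent is attained for $m=2$ and every $s\ge2$.

### 3.3 The deepest-first order

We call a scan *deepest-first* if it starts with a local upper bound $p$ for which the optimal value of $\mathrm P_p(\tilde B\cap F)$ is smallest. This value is $-\max_{x\in\tilde B\cap F}D(f(x))$. If the box contains a point that is alive, the scan therefore offers a point of maximal depth in the box and stops. If it contains none, the scan does not change $\mathcal L_{PNS}$. In either case a fixed box adds at most $m+1$ points to the list.

**Lemma 3.6** *Let $X$ be a slice, $h>0$ and $\alpha\ge1$. Suppose that a subset of $\{q\mid0\le\eta_X(q)\le\alpha h\}$ has diameter at most $\rho$, and that its points have pairwise distances at least $h$ in the maximum norm. Then it has at most $(4\alpha+1)(8\rho/h+1)^d$ elements.*

*Proof.* Partition the values of $(\ell,\eta_X)$ into half-open cubes of side $h/4$. The stated number of cubes suffices. If $q$ and $q'$ fall into the same cube, then $q-q'=\tau e+y$ with $\|y\|_\infty<h/4$. Since $|\eta_X(q)-\eta_X(q')-\tau|\le\|y\|_\infty$, we get $|\tau|<h/2$. Thus $\|q-q'\|_\infty<h$, and so $q=q'$. □

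The idea of the next lemma is to move each surviving point a fixed fraction of the way towards the efficient set of its slice. The moved points have large depth, so their boxes have produced well separated upper bounds. Few of these can have small height, by Lemma 3.6. Those of large height were themselves survivors of the previous phase.

We write $D_k$ for the depth at the end of phase $k$.

**Lemma 3.7** *Let (A1) and (A3) hold, and let all scans of fixed boxes be deepest-first. Fix a slice $X$ and $q\in\mathbb R^m$, and put $Q_k=\{x\in X\mid f(x)\le q+2Lr_ke\}$. For $k\ge k_0$, let $\rho_k\ge\max\{r_k,\operatorname{diam}f(Q_k)\}$ be numbers with $\rho_k\le2\rho_{k+1}$. For a complete phase $k\ge k_0$ and $h>0$, let $S_k(h)$ be the largest number of points with pairwise distances at least $r_k$ in*

$$
A_k(h)=\{x\in Q_k\mid D_k(f(x))\ge0,\ G(x)\ge h\}.
$$

*Then $S_k(h)\le C(\rho_k/h)^d$, where $C$ depends only on the instance.*

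*Proof.* By Lemma 3.3, $A_k(h)$ is empty for $h>Lr_k$. We may thus assume $h\le Lr_k\le L\rho_k$.

*Step 1: moving the points.* Let $\Lambda$ be a Lipschitz constant of $\pi\circ f$ on $X$. Put $\theta=1/(2+2\Lambda)$ and

$$
\Phi(x)=(1-\theta)x+\theta\,\pi(f(x))\in X.
$$

Convexity of $f$ and the choice of $\theta$ give

$$
f(\Phi(x))\le f(x)-\theta G(x)e,\qquad\|\Phi(x)-\Phi(x')\|\ge\tfrac12\|x-x'\|.
$$

Let $k>k_0$ and take $S_k(h)$ points as in the statement. Their images under $\Phi$ lie in $Q_k$ and have pairwise distances at least $r_k/2$. By (D1) they satisfy $D_k(f(\Phi(x)))\ge\theta h$. By Lemma 3.3 each lies in a box tested in phase $k$, and such a box contains $O(1)$ of them. We obtain at least $cS_k(h)$ distinct boxes.

*Step 2: the new upper bounds.* At the start of its scan, each of these boxes contained a point whose image had depth at least $\theta h$, again by (D1). The scan therefore offered a point $x'$ of the box with $D(f(x'))\ge\theta h$ at that time. This has two consequences.

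First, by (D2), the images of the points $x'$ have pairwise distances at least $\theta h$ in the maximum norm. Second, each $x'$ was alive at the end of phase $k-1$. Moreover $f(x')\le q+3Lr_ke$, so $x'\in Q_{k-1}$.

*Step 3: splitting by height.* Let $\alpha\ge1$. By Lemma 3.6, the number of points $x'$ with $G(x')<\alpha h$ is $O(\alpha(\rho_k/h)^d)$. The remaining points lie in $A_{k-1}(\alpha h)$. This set is covered by $S_{k-1}(\alpha h)$ balls of radius $r_{k-1}$, and by (V) each ball meets $O(1)$ of our boxes. Hence

$$
S_k(h)\le C_1\alpha\,(\rho_k/h)^d+C_1S_{k-1}(\alpha h),
$$

where $C_1\ge1$ is independent of $\alpha$, $h$, $k$, $q$ and the $\rho_k$.

*Step 4: the recursion.* Put $\sigma_k=\sup_{h>0}(h/\rho_k)^dS_k(h)$. Since $\rho_{k-1}\le2\rho_k$, we get

$$
\sigma_k\le C_1\alpha+C_1(2/\alpha)^d\sigma_{k-1}.
$$

The choice $\alpha=4C_1$ yields $\sigma_k\le4C_1^2+\sigma_{k-1}/2$. Finally, $\sigma_{k_0}\le L^d\cdot O(r_{k_0}^{-n})=O(1)$. So $\sigma_k$ is bounded. □

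We can now prove the main result.

**Theorem 3.8** *Let (A1)–(A3) hold, let the largest box be selected first, and let all scans of fixed boxes be deepest-first. Then `MOMIX` tests $O(\delta^{-\gamma})$ nodes, and $|\mathcal L_{PNS}|=O(\delta^{-\gamma})$. If there is a regular point of dimension $s$, the number of nodes is $\Theta(\delta^{-\gamma})$.*

*Proof.* For each slice, apply Lemma 3.7 with $q$ so large that $Q_k=X$ for all $k$, and with $\rho_k$ constant. Let $r=r_k$ and $h=r^{2s/(s+d)}$. Since $s\ge d$, we have $r^2\le h\le r$.

A box retained in phase $k+1$ contains a point $x$ that was alive at the end of phase $k$. By Lemma 3.7 and (V), the case $G(x)\ge h$ occurs for $O(h^{-d})$ boxes. By Lemma 3.4 and (V), the case $G(x)<h$ occurs for $O(r^{-s}h^{(s-d)/2})$ boxes. Both bounds equal $O(r^{-\gamma})$, and summing over the phases bounds the number of nodes.

The list $\mathcal L_{PNS}$ has at most $m+1$ points per node, up to an additive constant. This proves the second claim and, with Theorem 3.2, the third. □

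The local form of Lemma 3.7 shows that the cluster also has a benefit. For $s>d$, the error of the computed front is of smaller order than the box width.

**Theorem 3.9** *Let (A1) and (A3) hold, let `MOMIX` be run as in Theorem 3.8, and let $\bar x$ be a regular point of dimension $s$. For small $\delta$ and every nondominated point $q$ in a fixed neighborhood of $f(\bar x)$, there is $z\in\mathcal L_{PNS}$ with*

$$
z\le q+C\delta^{2s/(s+d)}e.
$$

*If (A2) holds with the same $s$, this order is exact.*

*Proof.* We have $q=f(x_a)$ for some $a\in W$. Let $k$ be the last complete phase, so that $r=r_k<4\delta$, and put $H=D_k(q)$. As $q$ is nondominated, $H\ge0$, and Lemma 3.3 gives $H\le Lr$.

For small $\delta$, the point $q+He$ lies in $\operatorname{int}Z$. It is strictly below no local upper bound, so some point of $\mathcal L_{PNS}$ is at most $q+He$. This remains true until the end of the run. It thus suffices to bound $H$, and we may assume $s>d$ and $H>0$.

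Let $R=\sqrt{H/C_0}$, which is at most $\varepsilon$ for small $\delta$. For $R/2\le\|b\|\le R$, the point $x$ of Lemma 3.1(c) has $f(x)=q+\tau e$ with $\tau\le H$. So it is alive at the end of phase $k$ and lies in $Q_k$. By Lemma 3.1(a) and (A1),

$$
G(x)=\tau=\lambda_a^T(f(x)-q)\ge\mu\|x-x_a\|^2\ge\mu R^2/4=:h.
$$

Taking values of $b$ with pairwise distances at least $r$, we obtain $S_k(h)\ge c(\sqrt H/r)^{s-d}$.

On the other hand, $\lambda_a^T(f(x)-q)\ge0$ on $X$ and $\lambda_a\ge\kappa e$. These imply $\operatorname{diam}f(Q_i)=O(r_i)$ for all $i$, uniformly in $a$. Lemma 3.7 with $\rho_i=Cr_i$ now gives

$$
(\sqrt H/r)^{s-d}\le C(r/H)^d,
$$

that is, $H=O(r^{2s/(s+d)})$.

Under (A2), the final list has $K=O(\delta^{-\gamma})$ points. Take $W$ so small that all $f(x_a)$ lie in the given neighborhood, and choose $a\in W'$ as in the proof of Theorem 3.2. By Lemma 3.1(b), the error at $f(x_a)$ is at least $cK^{-1/d}\ge c'\delta^{2s/(s+d)}$. □

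### 3.4 Two modified tests

Theorem 3.8 counts nodes. Finding the deepest local upper bound may take many subproblems per node. We now replace (S2) by steps that solve at most one nonlinear subproblem, so that a fixed box costs at most $m+1$ of them.

For a fixed box $\tilde B$ with center $\tilde x$ that meets the slice $X$, define the polyhedron

$$
P(\tilde B)=\big\{q\ \big|\ \exists x\in\tilde B:\ f(\tilde x)+f'(\tilde x)(x-\tilde x)\le q,\ \ g(\tilde x)+g'(\tilde x)(x-\tilde x)\le0\big\}.
$$

By convexity it contains $f(\tilde B\cap F)+\mathbb R^m_+$. The two alternatives to (S2) are as follows.

- **(S2a)** Discard $\tilde B$ if no local upper bound lies in $P(\tilde B)$. Otherwise choose any such $p$, solve $\mathrm P_p(X)$ over the *whole slice*, offer the solution, and retain $\tilde B$.
- **(S2b)** Let $\mathcal N_X$ be the set of images of all points offered in $X$, and put $\mathcal C_X=\operatorname{conv}(\mathcal N_X)+\mathbb R^m_+$. Discard $\tilde B$ if $P(\tilde B)\subseteq\operatorname{int}\mathcal C_X$. Otherwise choose a facet inequality $\lambda^Tq\ge\beta$ of $\mathcal C_X$, with $\lambda\in\Delta$, such that $\lambda^Tq\le\beta$ for some $q\in P(\tilde B)$. Offer $x(\lambda)$ and retain $\tilde B$.

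Step (S2a) satisfies (D3), so Lemma 3.3 and Theorem 3.2 still apply. Step (S2b) loses no efficient point. Indeed, by convexity every point of $\operatorname{int}\mathcal C_X$ lies strictly above the image of a point of $X$.

Scalarizations over a whole slice that are steered by local upper bounds are used in the criterion space method [7], see also [6]. Convex inner approximations are the basis of sandwich and patch methods [17, 2]. Here we determine their effect on the cover in the decision space.

**Theorem 3.10** *Let (A1) hold and let the largest box be selected first. Suppose that $f$ and $g$ have Lipschitz continuous derivatives and that every slice contains a point with $g(x)<0$.*

*(a) With (S2a) and under (A2), the numbers of nodes and of nonlinear subproblems are $O(\delta^{-\gamma})$.*

*(b) With (S2b), both numbers are $O(\delta^{-d})$.*

*Proof.* We count the boxes of one slice $X$ that are retained in phase $k$, for large $k$. Put $r=r_k$.

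If $q\in P(\tilde B)$, some $x\in\tilde B$ satisfies $f(x)\le q+O(r^2)e$ and $g_i(x)\le O(r^2)$ for all $i$. Moving $x$ a fraction $O(r^2)$ of the way to the Slater point gives

$$
\hat x\in X,\qquad\operatorname{dist}(\hat x,\tilde B)=O(r^2),\qquad f(\hat x)\le q+O(r^2)e.\tag{2}
$$

(a) Let $h=r^{2s/(s+d)}$, and let $p$ be the chosen local upper bound. If $\eta_X(p)<h$, apply (2) with $q=p$. Then $G(\hat x)=O(h)$. Lemma 3.3 for phase $k-1$ gives $\eta_F(f(\hat x))=O(r)$, so $\hat x\in U$. By Lemma 3.4 and (V), this case occurs for $O(r^{-\gamma})$ boxes.

If $\eta_X(p)\ge h$, the image of the new point $\pi(p)$ has depth at least $h$ before it is offered, and its height $\eta_X$ is $0$. By (D2) and Lemma 3.6, this case occurs $O(h^{-d})=O(r^{-\gamma})$ times.

(b) If $\beta-\varphi(\lambda)\le r^2$, apply (2) to a point $q\in P(\tilde B)$ with $\lambda^Tq\le\beta$. By (1) we get $G(\hat x)=O(r^2)$. By Lemma 3.4 and (V), this case occurs for $O(r^{-d})$ boxes.

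Otherwise, let $\lambda'$ be any weight used earlier in $X$. Since $f(x(\lambda'))\in\mathcal C_X$ and $x(\lambda')$ minimizes $\lambda'^Tf$,

$$
r^2<\lambda^T\big(f(x(\lambda'))-f(x(\lambda))\big)\le(\lambda-\lambda')^T\big(f(x(\lambda'))-f(x(\lambda))\big)\le C\|\lambda-\lambda'\|^2.
$$

The weights in this case thus have pairwise distances at least $cr$, and there are $O(r^{-d})$ of them.

Summing over the slices and phases proves both claims. □

Suppose that there is a regular point of dimension $s$. Then (a) is optimal among dominance tests by Theorem 3.2. The bound in (b) is optimal for any cover, because the Lipschitz map $\ell\circ f$ takes the efficient set onto a set containing $W$.

## 4 Results on Test Instances

### 4.1 The effect of the scanning order

**Test instance 4.1** *Let $n\ge2$, $I=\emptyset$, $x=(t,v)\in[0,1]\times[-\frac12,\frac12]^{n-1}$ and $\psi(t)=(2-t)^2$. Consider*

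$$
\min\ \big(t,\ \psi(t)+\|v\|^2\big)^T\quad\text{s.t.}\quad-t\le v_i\le t\ \text{ for all }i.
$$

For $\lambda_2\ge1/10$, the weighted sum is uniformly strongly convex. For $\lambda_2<1/10$, it exceeds its value at $0$ by at least $t/2\ge\|x\|^2/(2n)$. So (A1) holds. Condition (A2) holds with $s=n$, and (A3) follows from $\pi(q)=(\min\{1,q_1-\eta_F(q)\},0)$. The point $(1/2,0)$ is regular of dimension $n$.

**Proposition 4.2** *Run `MOMIX` on Test instance 4.1. Select a largest box, breaking ties by the lexicographically smallest ideal point. Cut the longest edge of smallest index and test the lower half first. Then the number of nodes is*

*(a) $\Theta(\delta^{-2n/(n+1)})$ with deepest-first scans;*

*(b) $\Theta(\delta^{-(n+1)/2})$ if $\mathcal L_{LUB}$ is scanned by increasing first component.*

*Proof.* Part (a) and the upper bound in (b) follow from Theorems 3.8 and 3.5. We prove the lower bound in (b).

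The run proceeds in rounds. In the round with mesh $h$, cubes of side $2h$ are reduced to cubes of side $h$, and the first cut is in $t$. Each tested box has the form $[a,a+h]\times V$, with all coordinates of its vertices in $h\mathbb Z$. Put $z(t)=(t,\psi(t))$. We show by induction over the tests that $\mathcal L_{PNS}$ contains only points $z(t)$ with $t\in h\mathbb Z$, and that after (S1) it contains $z(a)$ and $z(a+h)$. These points are nondominated, so they are never removed.

Boxes with $0\in V$ contain efficient points and are never discarded. By the tie-breaking rule, the first box tested over $[a,a+h]$ is of this kind. At that time $z(a)$ is known from the previous round or from the lower half, except in the very first test, where minimizing $f_1$ produces it. Minimizing $f_2$ produces $z(a+h)$.

Now consider any box over $[a,a+h]$ that has feasible points. Let $\vartheta=\min_V\|v\|^2$. The point attaining this minimum also minimizes $\|v\|_\infty$. The feasible values of $t$ form an interval $[a',a+h]$ with $a'\in\{a,a+h\}$. The minimizers in (S1) have $t=a'$ and $t=a+h$, so they add no further point to the list.

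The scan skips all $p$ with $p_1<a'$. The next local upper bound has $p_1=a'$. It satisfies $p_2\ge\psi(a'-h)$ if $a'>0$, and $p_2$ exceeds all values of $f_2$ if $a'=0$. There are two cases.

- If $\psi(a')+\vartheta\le p_2$, the subproblem for $p$ has optimal value $0$, and all its solutions have $t=a'$. The scan stops without changing the list.
- Otherwise $a'>0$. Since $\psi$ is convex and decreasing, $\vartheta>\psi(a'-h)-\psi(a')\ge\psi(a')-\psi(a+h)$. So $z(a')$ dominates all feasible points of the box, and again the list is unchanged.

This completes the induction.

The last round has $h\ge\delta/(2\sqrt n)$, and $h\le1/4$ for small $\delta$. Consider the points with $t\ge1/2$, $t-h\lfloor t/h\rfloor\ge h/2$ and $\|v\|^2<h$. They are feasible. As $\psi'\le-2$ on $[0,1]$, their images are not in $\mathcal L_{PNS}+\mathbb R^2_+$. They fill a volume of at least $ch^{(n-1)/2}$, so $|\mathcal L_S|\ge c\delta^{(n-1)/2-n}=c\delta^{-(n+1)/2}$. □

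The two runs differ only in the order of one loop. One exponent grows linearly in $n$, while the other stays below $2$.

### 4.2 A scalable mixed integer instance

**Test instance 4.3** ([1, (T4)]) *Let $\nu$ be even and $I=\{\nu+1,\dots,n\}$. Consider*

$$
\min\begin{pmatrix}\sum_{i\le\nu/2}x_i+\sum_{i\in I}x_i\\[2pt]\sum_{\nu/2<i\le\nu}x_i-\sum_{i\in I}x_i\end{pmatrix}\quad\text{s.t.}\quad\sum_{i\le\nu}x_i^2\le1,\quad x\in[-2,2]^n,\quad x_i\in\mathbb Z\ \ \forall i\in I.
$$

Each slice is a unit ball in the continuous variables $y$. On it, $f=Ay+q^0$ with $AA^T=(\nu/2)\,\mathrm{Id}$. For $w=A^T\lambda$ we have $\|w\|\ge\sqrt\nu/2$ and

$$
\lambda^Tf-\varphi(\lambda)=w^Ty+\|w\|\ge\|w\|\max\Big\{1-\|y\|,\ \tfrac12\big\|y+w/\|w\|\big\|^2\Big\}.
$$

This gives (A1). It also gives (A2) with $s=\nu-1$, where $M$ is the union of the boundary spheres. The continuous part of $\pi(q)$ is $(2/\nu)A^T\min\{q-q^0-\eta_X(q)e,\,0\}$, with the minimum taken componentwise, so (A3) holds.

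The point with $y=-\nu^{-1/2}(1,\dots,1)$ and all integer variables equal to $2$ is regular of dimension $\nu-1$. For condition 1, note that $f_1+f_2$ is minimal only at this $y$, and that the sum of the integer variables is maximal only at this assignment. The additional hypotheses of Theorem 3.10 clearly hold. We obtain the following orders when the largest box is selected first.

| Test | Quantity counted | Order |
|---|---|---|
| (S2), any order | nodes | $O(\delta^{-\nu/2})$ |
| (S2), deepest-first | nodes | $\Theta(\delta^{-2(\nu-1)/\nu})$ |
| (S2a) | nonlinear subproblems | $\Theta(\delta^{-2(\nu-1)/\nu})$ |
| (S2b) | nonlinear subproblems | $\Theta(\delta^{-1})$ |

For $\nu=2$ there is no cluster. For $\nu=4$, every dominance test needs $\Omega(\delta^{-3/2})$ boxes and points, although the efficient set is still a finite union of curves. This agrees qualitatively with [1, Table 1], where for $|I|=1$ the number of nodes rises from $749$ to $23935$ between these two cases. Those runs use a single value of $\delta$ and another selection rule, so they do not test the exponents.

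## 5 Conclusions

Exact lower bounds do not remove the cluster in multiobjective branch-and-bound. At a regular point, dominance by finitely many feasible points forces an effort whose exponent is at least the harmonic mean of $s$ and $m-1$. Under Assumption 2.2 and selection of the largest box, `MOMIX` attains this exponent in the number of nodes if its scans are deepest-first. With another order it can need the arithmetic mean. Under the hypotheses of Theorem 3.10, one scalarization over the whole slice per box attains the harmonic mean in the number of nonlinear subproblems. Convex combinations within a slice reduce the exponent to $m-1$.

The results are asymptotic in $\delta$. The constants depend on the dimensions and on the number of slices, and list operations and polyhedral computations are not counted. We leave open whether (A3) can be dropped from Theorem 3.8, whether Theorem 3.5 is sharp for $m\ge3$, and which exponent results when boxes are selected by their ideal point alone, as in the experiments of [1].
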